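\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks[1]

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\bL}{\bar L}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Second-Order Optimal Best-Arm Identification\\ with One or Several Optima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learner faces $K$ arms from a one-parameter exponential family, knows that exactly $M$ of them have the largest mean, and must name one of these with error probability at most $\delta$. The optimal expected number of samples is known to be $(1+o(1))T^*(\mu)\log(1/\delta)$. We determine the next term. We construct a strategy that uses
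\[
T^*(\mu)\Big(\log\frac1\delta+\frac12\log\log\frac1\delta\Big)+O(1)
\]
samples in expectation on every instance $\mu$. We then show that no strategy can improve on this by a diverging amount, except on a Lebesgue-null set of instances. The exception is necessary, since the second term can be removed at any prescribed instance. The coefficient $1/2$ does not depend on $K$, on $M$ or on the family. To our knowledge, the result is new even for a unique best arm.
\end{abstract}

\begin{IEEEkeywords}
Multi-armed bandits, fixed confidence, second-order asymptotics, mixture martingales.
\end{IEEEkeywords}

\section{Introduction}

In fixed-confidence best-arm identification, a learner samples from $K$ unknown distributions, called arms, until it can name one with the largest mean. It may err with probability at most $\delta$, and its cost is the expected number of samples $\bbE_\mu[\tau]$. Write $L=\log(1/\delta)$. When the best arm is unique, Garivier and Kaufmann \cite{GK} showed that the optimal cost is $T^*(\mu)L+o(L)$ for an explicit constant $T^*(\mu)$. Truong \cite{Truong} gave the corresponding result when a known number $M$ of arms are tied at the top.

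This paper replaces the term $o(L)$ by $\frac12T^*(\mu)\log L+O(1)$, for every $1\le M<K$, and proves a matching converse.

\subsection{Motivation}

Many strategies attain the constant $T^*(\mu)$, so the first-order theory cannot rank them. It also does not measure what the learner pays for not knowing the instance. There are three apparent sources of loss. The optimal sampling proportions must be estimated. The learner must wait for the slowest of $K-M$ test statistics, each of which fluctuates on the scale $\sqrt L$. Finally, the stopping threshold must exceed $L$ to allow for the unknown means. In \cite{Truong}, the excess at time $t$ is $\frac{M+1}2\log t+O(1)$.

We show that the first two losses can be reduced to a bounded number of samples. The third can be reduced to the cost of one unknown real parameter, and no further.

\subsection{Related Work}

The first-order theory rests on the change-of-measure bound of \cite{KCG} and the Track-and-Stop strategy of \cite{GK}. Degenne and Koolen \cite{DK} extended it to general problems with several correct answers. Our setting and the constant $T^*(\mu)$ are those of \cite{Truong}.

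Several finite-confidence analyses bound the remainder. For a fixed instance, and up to logarithmic factors, the bounds of Degenne, Koolen and M\'enard \cite{DKM} exceed $T^*(\mu)L$ by a term of order $L^{1/2}$. The bound of Poiani, Bernasconi and Celli \cite{PBC} for Track-and-Stop exceeds it by a term of order $L^{3/4}$. Kaufmann and Koolen \cite{KK} used mixture martingales to obtain thresholds of the form $L+O(\log L)+O(\log\log t)$. The recent work on the gap-entropy conjecture \cite{AKL,YZZ} also covers moderate $\delta$, but only up to constant factors, so it does not resolve lower-order terms. We know of no earlier matching second-order bounds for $K$-armed identification.

The closest results come from sequential analysis. Pollak \cite{Pollak} considered open-ended tests of a simple hypothesis from a single stream in an exponential family. He showed that the minimax expected information at level $\delta$ is $L+\frac12\log L+O(1)$. There the learner has no arms to choose and the null hypothesis has no free parameter. Keener \cite{Keener} and Lalley and Lorden \cite{LL} obtained second-order efficient sequential designs when the parameter space is finite. Recent refinements for other sequential testing problems appear in \cite{DA,LiuSong}.

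We borrow several ideas. The method of mixtures is classical \cite{Robbins}. A converse that holds outside a small set of parameters follows the pattern of Rissanen's bound in universal coding \cite{Rissanen}. Sampling in stages from a plug-in allocation, with a rarely used final safeguard, was used for first-order optimality by Jin et al.\ \cite{Jin}. Comparing a test statistic with a random walk is the basic device of nonlinear renewal theory \cite{LaiSiegmund}.

\subsection{Contributions}

\begin{itemize}
\item \textbf{Second-order converse.} Every $\delta$-PAC strategy satisfies
\[
\int_B\exp\big(-\bbE_\mu[\tau]/T^*(\mu)\big)\,d\mu\le C_B\,\delta/\sqrt L
\]
on every compact set $B$ of instances (Theorem~\ref{thm:lower}).
\item \textbf{A matching strategy.} One strategy has $\bbE_\mu[\tau]=T^*(\mu)(L+\frac12\log L)+O(1)$ on every instance (Theorems~\ref{thm:pac} and~\ref{thm:upper}). It needs no bound on the means and no sub-Gaussian assumption, and it finds all $M$ optimal arms. Its main ingredient is a mixture that tests each alternative mainly against the instances for which that alternative is hardest to exclude.
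\item \textbf{The price of not knowing the instance.} The smallest cost of a $\delta$-PAC strategy tuned to a given $\mu$ is $T^*(\mu)L+O(1)$ (Corollary~\ref{cor:tuned}). Thus $\frac12T^*(\mu)\log L$ is the price of being efficient on all instances at once.
\end{itemize}

\subsection{Notations}

Logarithms are natural. We write $[K]=\{1,\dots,K\}$, $\Sigma_K$ for the probability simplex, $\|\cdot\|$ for the maximum norm and $\dot f$ for the derivative of $f$. Throughout, $0<\delta\le1/e$ and
\[
L=\log(1/\delta),\qquad \bL=L+\tfrac12\log L .
\]
The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $\delta$. They may depend on $K$, $M$, the family, and the instance or compact set under discussion.

\section{One-parameter exponential family}

Rewards have densities
\[
p_y(x)=h(x)\exp\big(\theta(y)x-A(\theta(y))\big),\qquad y\in\calY,
\]
with respect to a fixed measure, where $y$ is the mean. The natural parameter ranges over an open interval on which $A$ is finite, and the distributions are not point masses. Then $A$ is real analytic, $\calY$ is an open interval, and $\theta=\dot A^{-1}$ is real analytic with $\dot\theta>0$. The family is stochastically increasing in $y$.

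The Kullback--Leibler divergence is
\[
d(y,x)=A(\theta(x))-A(\theta(y))-(\theta(x)-\theta(y))y .
\]
It satisfies $\partial_xd(y,x)=(x-y)\dot\theta(x)$, and $d(y,x)\le C(x-y)^2$ on compact sets. Direct substitution gives
\begin{equation}\label{eq:three}
d(y,x)=d(y,z)+d(z,x)+(y-z)(\theta(z)-\theta(x)).
\end{equation}
Likewise, if $X_1,\dots,X_n$ have average $z\in\calY$, then
\begin{equation}\label{eq:llr}
\sum_{l=1}^n\log\frac{p_y(X_l)}{p_x(X_l)}=n\big[d(z,x)-d(z,y)\big].
\end{equation}

\begin{lemma}\label{lem:kl}
Let $(n_b)$ be finitely many nonnegative weights with positive sum. Let $y_b\in\calY$ and $z=\sum_bn_by_b/\sum_bn_b$.
\begin{enumerate}
\item[(i)] For $x\in\calY$, we have $\sum_bn_bd(y_b,x)=\sum_bn_bd(y_b,z)+(\sum_bn_b)\,d(z,x)$.
\item[(ii)] Let $a$ be an index and $\lambda_b\in\calY$. If $y_i\ge z$ and $\lambda_i\le\lambda_a$ for all $i\ne a$, then
\[
\sum_bn_bd(y_b,\lambda_b)\ge\sum_bn_bd(y_b,z)+n_ad(z,\lambda_a).
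\]
\item[(iii)] If $m>0$ and $z+r/m\in\calY$, then $m\,d(z,x)-r(\theta(x)-\theta(z))\ge-m\,d(z+r/m,z)$ for all $x\in\calY$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:three} and $\sum_bn_b(y_b-z)=0$,
\[
\sum_bn_b\big[d(y_b,\lambda_b)-d(y_b,z)-d(z,\lambda_b)\big]=\sum_{i\ne a}n_i(y_i-z)\big(\theta(\lambda_a)-\theta(\lambda_i)\big).
\]
This gives (i) and (ii). For (iii), take $y=z+r/m$ in \eqref{eq:three} and use $d(y,x)\ge0$.
\end{proof}

For $n,m\ge0$, put
\[
G(n,m;u,v)=\min_{x\in\calY}\big[n\,d(u,x)+m\,d(v,x)\big].
\]
When $n+m>0$, part (i) shows that the minimum is attained at the pooled mean $z=(nu+mv)/(n+m)$. The function $G$ is homogeneous of degree one in $(n,m)$. It is smooth for $n,m>0$, with $\partial_mG=d(v,z)$.

\section{Problem Setup}

Fix $1\le M<K$. For $\mu\in\calY^K$, let $\mu^\star=\max_b\mu_b$, and call arm $b$ optimal if $\mu_b=\mu^\star$. For $I\subset[K]$ with $|I|=M$, let $\calS_I$ be the set of models whose optimal set is $I$, and let $\calS=\bigcup_I\calS_I$. The coordinates $(\mu^\star,(\mu_a)_{a\notin I})$ identify $\calS_I$ with an open convex subset of $\bbR^{K-M+1}$. Derivatives and Lebesgue measure on $\calS$ refer to these coordinates.

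The $l$-th draw of arm $b$ returns $X_{b,l}$, and these variables are independent with densities $p_{\mu_b}$. Let $N_b(t)$ count the draws of $b$ in the first $t$ rounds. Let $\calF_t$ be generated by those rounds and by any internal randomness of the learner. A strategy consists of a sampling rule, a stopping time $\tau$ and an $\calF_\tau$-measurable answer $\hat a$.

\paragraph{Fixed-confidence guarantee}
A strategy is $\delta$-PAC if $\bbP_\mu(\tau<\infty,\ \mu_{\hat a}<\mu^\star)\le\delta$ for all $\mu\in\calS$. Our converse assumes only this. Our strategy also stops almost surely on $\calS$, so both results apply under the definition in \cite{Truong}.

\paragraph{Characteristic time}
For $\mu\in\calS_I$, the constant of \cite{Truong} is given by
\begin{equation}\label{eq:Tstar}
T^*(\mu)^{-1}=\sup_{w\in\Sigma_K}\min_{a\notin I}G\Big(\sum_{i\in I}w_i,\,w_a;\,\mu^\star,\mu_a\Big).
\end{equation}
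This is the constant of \cite{GK} for the model in which the optimal arms are merged. We use the index $0$ for the merged arm. The next lemma is the description of the optimal allocation in \cite{GK}, with analyticity added. Appendix~\ref{app:alloc} contains a proof.

\begin{lemma}\label{lem:alloc}
There are real analytic functions $n_0>0$ and $n_a>0$, $c_a>0$, $x_a$ ($a\notin I$) on $\calS_I$ such that, at every $\mu\in\calS_I$,
\begin{equation}\label{eq:alloc}
x_a=\frac{n_0\mu^\star+n_a\mu_a}{n_0+n_a},\qquad G(n_0,n_a;\mu^\star,\mu_a)=1,\qquad T^*(\mu)=n_0+\sum_{a\notin I}n_a=\sum_{a\notin I}c_a .
\end{equation}
Moreover, for all real $m_0$ and $(m_a)_{a\notin I}$,
\begin{equation}\label{eq:dual}
m_0+\sum_{a\notin I}m_a=\sum_{a\notin I}c_a\big[m_0\,d(\mu^\star,x_a)+m_a\,d(\mu_a,x_a)\big].
\end{equation}
\end{lemma}

\section{General Lower Bound}

Call $\lambda\in\calY^K$ \emph{over-tied} if it has at least $M+1$ optimal arms. Such models lie outside $\calS$, but a $\delta$-PAC strategy can rarely stop on them.

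\begin{lemma}\label{lem:tie}
Let the strategy be $\delta$-PAC and let $\lambda$ be over-tied. Then $\bbP_\lambda(\tau<\infty)\le(M+1)\delta$.
\end{lemma}

\begin{proof}
Let $J$ be a set of $M+1$ optimal arms of $\lambda$, and let $i\in J$. Raising the means in $J\setminus\{i\}$ by a small $\varepsilon>0$ gives a model $\lambda^\varepsilon\in\calS_{J\setminus\{i\}}$. Hence $\bbP_{\lambda^\varepsilon}(\tau\le t,\ \hat a\notin J\setminus\{i\})\le\delta$.

The divergence between the laws of the first $t$ rounds under $\lambda$ and $\lambda^\varepsilon$ is at most $t\,d(\lambda^\star,\lambda^\star+\varepsilon)$. Let $\varepsilon\to0$, using Pinsker's inequality, and then let $t\to\infty$. We get $\bbP_\lambda(\tau<\infty,\ \hat a\notin J\setminus\{i\})\le\delta$. Every arm lies outside $J\setminus\{i\}$ for some $i\in J$, so summing over $i$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:lower}
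Every $\delta$-PAC strategy has the following properties.
\begin{enumerate}
\item[(i)] For every $\mu\in\calS$, $\bbE_\mu[\tau]\ge T^*(\mu)\big(L-\log(M+1)\big)$.
\item[(ii)] For every compact $B\subset\calS$,
\begin{equation}\label{eq:kraft}
\int_B\exp\Big(-\frac{\bbE_\mu[\tau]}{T^*(\mu)}\Big)\,d\mu\le C_B\,\frac{\delta}{\sqrt L}=C_B\,e^{-\bL},
\end{equation}
where $C_B$ depends neither on $\delta$ nor on the strategy.
\end{enumerate}
\end{theorem}

\begin{remark}
The lower bound in \cite{Truong} is stated with the binary divergence $\mathrm{kl}(1-\delta,\delta)$ in place of $L-\log(M+1)$. Its proof evaluates an infimum over alternatives after dropping the requirement that they have exactly $M$ optimal arms. With $T^*$ as in \eqref{eq:Tstar}, that statement cannot hold for every $\delta$: if $K=M+1\ge3$ and $\delta=1/K$, a uniform guess without any sample is $\delta$-PAC. Its asymptotic consequence is correct and follows from (i). Our proofs do not rely on results of \cite{Truong}.
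\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Each $\calS_I$ is open and closed in $\calS$, so we may work in $\calS_{[M]}$. Let $\mu\in\calS_{[M]}$ satisfy $\bbE_\mu[\tau]<\infty$. Let $\lambda\in\calY^K$, and let $\ell$ be the log-likelihood ratio of $\mu$ to $\lambda$ at time $\tau$. For an $\calF_\tau$-measurable and $\bbP_\mu$-integrable $g$, a change of measure, Jensen's inequality and Wald's identity give
\begin{equation}\label{eq:com}
\bbE_\lambda\big[e^g\bone_{\{\tau<\infty\}}\big]=\bbE_\mu\big[e^{g-\ell}\big]\ge\exp\Big(\bbE_\mu[g]-\sum_b\bbE_\mu[N_b(\tau)]\,d(\mu_b,\lambda_b)\Big).
\end{equation}
Part (i) is trivial unless $L>\log(M+1)$, which we now assume. In part (ii) the integrand is at most $1$, so there we may also assume that $L$ exceeds a constant depending on $B$.

\emph{Step 1: a close over-tied model.} Put $m_0=\sum_{i\le M}\bbE_\mu[N_i(\tau)]$ and $m_a=\bbE_\mu[N_a(\tau)]$ for $a>M$. Lowering the means in $[M]$ to $\max_{a>M}\mu_a$ gives an over-tied model. Lemma~\ref{lem:tie} and \eqref{eq:com} with $g=0$ therefore show that $m_0>0$.

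Let $a>M$ minimize $G_a:=G(m_0,m_a;\mu^\star,\mu_a)$, and let $z$ be the corresponding pooled mean. By \eqref{eq:Tstar}, $G_a\le\bbE_\mu[\tau]/T^*(\mu)$. Also $z\ge\mu_b$ for every $b>M$, since otherwise
\[
G_b\le m_0\,d(\mu^\star,\mu_b)<m_0\,d(\mu^\star,z)\le G_a .
\]
Let $\mu^{a,x}$ be obtained from $\mu$ by setting all means in $[M]\cup\{a\}$ equal to $x$. For $x\ge z$ this model is over-tied, and Lemma~\ref{lem:kl}(i) gives
\begin{equation}\label{eq:close}
\sum_b\bbE_\mu[N_b(\tau)]\,d(\mu_b,\mu^{a,x}_b)\le\frac{\bbE_\mu[\tau]}{T^*(\mu)}+\bbE_\mu[\tau]\,d(z,x).
\end{equation}
Taking $x=z$ and $g=0$ in \eqref{eq:com}, and applying Lemma~\ref{lem:tie}, proves (i).

\emph{Step 2: the data locate the means.} Let $[y_-,y_+]\subset\calY$ contain all means of all models in $B$. Choose $\sigma\ge1$ such that $\log(p_y/p_{y'})$ has second moment at most $\sigma^2$ under $p_y$, for all $y,y'\in[y_-,y_+]$. Put $s=\lceil L/(8\sigma)\rceil$, so that $s\le L/(4\sigma)$ for large $L$.

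For $a>M$, let $Y_a$ be the average of the first $s$ rewards of arm $a$ if $N_a(\tau)\ge s$, and let $Y_a=y_+$ otherwise. Define $Y_0$ in the same way from the rewards of the arms in $[M]$, taken in order of collection. These statistics do not depend on $\mu$. We claim that, for $\mu\in B$ with $\bbE_\mu[\tau]<\infty$,
\begin{equation}\label{eq:mse}
\bbE_\mu\big[(Y_0-\mu^\star)^2+(Y_a-\mu_a)^2\big]\le C/L .
\end{equation}

Let $\lambda$ be the over-tied model obtained by raising $\mu_a$ to $\mu^\star$. By Lemma~\ref{lem:tie},
\[
\bbP_\mu(\ell\le L/2)\le e^{L/2}\,\bbP_\lambda(\tau<\infty)\le(M+1)e^{-L/2}.
\]
If $\ell>L/2$ and $N_a(\tau)<s$, then $\sum_{l\le s}|\log(p_{\mu_a}/p_{\mu^\star})(X_{a,l})|>L/2$. This sum has mean at most $L/4$ and variance at most $\sigma L/4$. Chebyshev's inequality now gives $\bbP_\mu(N_a(\tau)<s)\le C/L$. Hence
\[
\bbE_\mu[(Y_a-\mu_a)^2]\le C/s+(y_+-y_-)^2\,\bbP_\mu(N_a(\tau)<s)\le C/L .
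\]
Under $\bbP_\mu$, the rewards collected from $[M]$ form an initial segment of an i.i.d.\ sequence. The same argument therefore applies to $Y_0$, with $\lambda$ obtained by lowering the means in $[M]$ to $\max_{b>M}\mu_b$. This proves \eqref{eq:mse}.

\emph{Step 3: integration.} Models with $\bbE_\mu[\tau]>2LT^*(\mu)$ contribute at most $C\delta^2\le C\delta/\sqrt L$ to \eqref{eq:kraft}. Consider any other $\mu\in B$, and note that $\bbE_\mu[\tau]\le CL$ because $T^*$ is continuous. Let
\[
\calX=(y_++L^{-1/2}\bbZ)\cap[y_-,y_+],
\]
a set of at most $C\sqrt L$ points. Take $a$ and $z$ from Step 1, and let $x$ be the smallest point of $\calX$ with $x\ge z$. Then the last term in \eqref{eq:close} is at most $C$.

Apply \eqref{eq:com} with $\lambda=\mu^{a,x}$ and $g=-L(Y_0-\mu^\star)^2-L(Y_a-\mu_a)^2$, and use \eqref{eq:mse}. Bounding the resulting term by the sum over all pairs $(a,x)$ gives
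\[
\exp\Big(-\frac{\bbE_\mu[\tau]}{T^*(\mu)}\Big)\le C\sum_{a>M}\sum_{x\in\calX}\bone_{\{\mu^{a,x}\text{ is over-tied}\}}\;\bbE_{\mu^{a,x}}\Big[e^{-L(Y_0-\mu^\star)^2-L(Y_a-\mu_a)^2}\bone_{\{\tau<\infty\}}\Big].
\]
For fixed $(a,x)$, the model $\mu^{a,x}$ does not depend on the two coordinates $(\mu^\star,\mu_a)$. Integrate the corresponding term over $(\mu^\star,\mu_a)\in\bbR^2$. By Tonelli's theorem and Lemma~\ref{lem:tie}, the result is at most $(\pi/L)(M+1)\delta$. The other coordinates range over a bounded set, and there are at most $C\sqrt L$ terms. This proves \eqref{eq:kraft}.
\end{proof}

\begin{corollary}\label{cor:ae}
For each $\delta$, let $\tau_\delta$ be the stopping time of a $\delta$-PAC strategy.
\begin{enumerate}
\item[(i)] For every compact $B\subset\calS$, every $\delta$ and every $r>0$, the set $\{\mu\in B:\bbE_\mu[\tau_\delta]\le T^*(\mu)(\bL-r)\}$ has measure at most $C_Be^{-r}$.
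\item[(ii)] For almost every $\mu\in\calS$, $\limsup_{\delta\to0}\big(\bbE_\mu[\tau_\delta]-T^*(\mu)\bL\big)>-\infty$.
\end{enumerate}
In particular, if $\kappa<1/2$, the bound $\bbE_\mu[\tau_\delta]\le T^*(\mu)(L+\kappa\log L)+O(1)$ can hold only on a null set.
\end{corollary}

\begin{proof}
The function $f_\delta(\mu)=\exp(\bL-\bbE_\mu[\tau_\delta]/T^*(\mu))$ has integral at most $C_B$ over $B$. Markov's inequality gives (i). By Fatou's lemma, $\liminf_kf_{1/k}<\infty$ almost everywhere on $B$. Countably many compact sets cover $\calS$, which gives (ii).
\end{proof}

\section{The Plan-and-Eliminate Strategy}\label{sec:strategy}

The strategy fixes the number of draws of the apparently optimal arms from a preliminary estimate. It then samples each remaining arm just long enough to eliminate it.

\subsection{Sampling Rule: Planning the Optimal Counts}

For $\nu\in\calS_I$, put $\rho(\nu)=\min\{n_0(\nu)/M,\ \min_{a\notin I}n_a(\nu)\}$. To \emph{round} a number means to round it down to $L^{-1/2}\bbZ$.

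\begin{itemize}
\item \textbf{Stage 1.} Go through the integers $j$ with $2^j\ge L^{-1/4}$ in increasing order. At step $j$, bring the number of draws of every arm to $s_j=\lceil2^jL\rceil$. Let $I$ consist of the $M$ arms with the largest empirical means, with ties broken by index. For $a\notin I$, let $\nu_a$ be the rounded empirical mean of $a$. For $i\in I$, let $\nu_i$ be the rounded average of all rewards from $I$. If $\nu\in\calS_I$ and $2^j\ge\rho(\nu)/4$, freeze $(j,I,\nu)$ and go to Stage 2.
\item \textbf{Stage 2.} Draw each arm of $I$ until it has at least $\lceil Ln_0(\nu)/M\rceil$ draws in total.
\item \textbf{Stage 3.} For each $a\notin I$ in turn, draw $a$ as long as $W_a(t)<\beta_a$.
\end{itemize}

The statistic $W_a$ is defined next, and the threshold $\beta_a$ in Section~\ref{sec:threshold}.

\subsection{A Penalized Stopping Rule}

For $\nu\in\calS_I$ and $a\notin I$, let $\xi_a(\nu)=\theta(x_a(\nu))$ and
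\[
\Lambda_{a,t}(\nu,\lambda)=\prod_{b\in I\cup\{a\}}\ \prod_{l=1}^{N_b(t)}\frac{p_{\nu_b}(X_{b,l})}{p_{\lambda_b}(X_{b,l})}.
\]
With the frozen $I$ and $\nu$, define
\begin{equation}\label{eq:W}
W_a(t)=\inf\Big\{\log\Lambda_{a,t}(\nu,\lambda)-\sqrt L\,\big|\xi_a(\nu)-\theta(\lambda_a)\big|\ :\ \lambda\in\calY^K,\ \lambda_i\le\lambda_a\text{ for all }i\in I\Big\}.
\end{equation}
As in \cite{Truong}, the hypothesis under test is that $a$ is at least as good as every arm of $I$. The penalty is small near $\lambda_a=x_a(\nu)$, where this hypothesis is hardest to reject. It will cost only a bounded number of samples, and it permits a lower threshold.

If Stage 3 is completed within $\lceil L^2\rceil$ rounds, the strategy stops and declares $I$ to be the optimal set. Otherwise it discards its data at round $\lceil L^2\rceil$ and runs the backup procedure of the next lemma on fresh samples. In both cases, $\hat a$ is any arm of the declared set. We write $\tau_0\le\lceil L^2\rceil$ for the number of rounds spent in Stages 1--3.

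\begin{lemma}\label{lem:backup}
There is a procedure that, for every $\mu\in\calS$, returns the optimal set with probability at least $1-\delta/2$ and uses at most $C(\mu)L$ samples in expectation.
\end{lemma}

This is standard, and Appendix~\ref{app:backup} gives a proof.

\section{Choosing the Threshold in the Stopping Rule}\label{sec:threshold}

Fix $I$ and $a\notin I$. An \emph{$a$-slice} is the set of all $\nu\in\calS_I\cap(L^{-1/2}\bbZ)^K$ with prescribed means outside $I\cup\{a\}$. It is a grid in the two coordinates $(\nu^\star,\nu_a)$.

A bounded part of a slice has about $L$ points, so a plain union bound over $\nu$ would add $\log L$ to the threshold. The penalty in \eqref{eq:W} discounts all points except those near one level curve of $\xi_a$. Where the gradient of $\xi_a$ does not vanish, there are about $\sqrt L$ such points. The next lemma makes this count precise, and uses analyticity to cover the critical points as well.

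\begin{lemma}\label{lem:weights}
For each $L\ge1$ there is a function $\omega_a:\calS_I\to(0,L^{-1/2}]$ with the following properties.
\begin{enumerate}
\item[(i)] For every $a$-slice $\Pi$ and every $\eta\in\bbR$,
\[
\sum_{\nu\in\Pi}\omega_a(\nu)\,e^{-\sqrt L|\xi_a(\nu)-\eta|}\le1 .
\]
\item[(ii)] Every $\mu\in\calS_I$ has a neighborhood $U$ and a constant $C$, both independent of $L$, such that
\[
\omega_a(\nu)\ge L^{-1/2}\exp\big(-C-C\sqrt L\,\|\nu-\mu\|\big)\qquad\text{for all }\nu\in U .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\partial_0$ and $\partial_a$ be the partial derivatives in $\nu^\star$ and $\nu_a$. A \emph{chart} is a triple $(Q,p,q)$ with the following properties. The set $Q\subset\calS_I$ is a compact coordinate box with rational corners, and $p,q\ge0$ are integers. With $f=\partial_0^p\partial_a^q\xi_a$, at least one of $\partial_0f$ and $\partial_af$ has no zero on $Q$.

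Given a chart, let $\gamma>0$ be the minimum modulus of such a derivative on $Q$, and let $D$ be the longest side of $Q$. The set $\Pi\cap Q$ lies on at most $(D+1)\sqrt L$ lines in the direction of that derivative. Along each line $f$ is monotone, and the values of $\sqrt Lf$ at consecutive grid points differ by at least $\gamma$. Hence, for every $\eta\in\bbR$,
\begin{equation}\label{eq:count}
\sum_{\nu\in\Pi\cap Q}e^{-\sqrt L|f(\nu)-\eta|}\le H\sqrt L,\qquad H:=\frac{2(D+1)}{1-e^{-\gamma}}\ge1 .
\end{equation}

Put $\tilde f=0$ if $p=q=0$, and $\tilde f=f$ otherwise. There are countably many charts. Enumerate them by $k\ge1$, independently of $L$, and define
\begin{equation}\label{eq:omega}
\omega_a(\nu)=\frac1{\sqrt L}\sum_{k\ge1}\frac{2^{-k}}{H_k}\,\bone_{Q_k}(\nu)\,e^{-\sqrt L|\tilde f_k(\nu)|}.
\end{equation}
Clearly $\omega_a\le L^{-1/2}$. The $k$-th chart contributes at most $2^{-k}$ to the sum in (i). If $p=q=0$, this is \eqref{eq:count}. Otherwise, bound $e^{-\sqrt L|\xi_a-\eta|}$ by $1$ and use \eqref{eq:count} with $\eta=0$. This proves (i).

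For (ii), fix $\mu$ and let only $(\nu^\star,\nu_a)$ vary. They range over an open convex subset of the plane. The function $\xi_a$ is not constant on this set. Indeed, $x_a(\mu)<\mu^\star$, whereas $x_a(\nu)>\mu^\star$ when $\mu^\star<\nu_a<\nu^\star$.

Since $\xi_a$ is analytic, some derivative $\partial_0^p\partial_a^q\xi_a$ of positive order is nonzero at $\mu$. Take one of least order, and write it as $\partial_0f$ or $\partial_af$. Together with a small box $Q$ having $\mu$ in its interior, $f$ defines a chart. We have $\tilde f(\mu)=0$: by definition if $f$ has order zero, and by minimality otherwise. Thus $|\tilde f(\nu)|\le C\|\nu-\mu\|$ on $Q$. Keeping only this chart in \eqref{eq:omega} gives (ii), and also shows that $\omega_a(\mu)>0$.
\end{proof}

With $(j,I,\nu)$ frozen in Stage 1, we set
\begin{equation}\label{eq:beta}
\beta_a=\log\frac{6\cdot2^{|j|}\binom KM}{\delta\,\omega_a(\nu)} .
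\end{equation}

\begin{theorem}\label{thm:pac}
On every $\lambda\in\calS$, Plan-and-Eliminate with threshold \eqref{eq:beta} stops almost surely and declares the correct optimal set with probability at least $1-\delta$. In particular, it is $\delta$-PAC.
\end{theorem}

\begin{proof}
Stopping follows from $\tau_0\le\lceil L^2\rceil$ and Lemma~\ref{lem:backup}. Fix an integer $j$ and a set $I$ of size $M$ that is not the optimal set of $\lambda$. There is an optimal arm $a\notin I$, which we also fix. Then $\lambda$ is feasible in \eqref{eq:W}.

Let $\calG$ be generated by all variables $X_{b,l}$ with $b\notin I\cup\{a\}$. Let $\Pi$ be the $a$-slice prescribed by the rounded averages of the first $s_j$ rewards of those arms. It is $\calG$-measurable. For each fixed $\nu\in\calS_I$, the process $\Lambda_{a,t\wedge\tau_0}(\nu,\lambda)$ is a $\bbP_\lambda$-martingale for the filtration $(\calF_t\vee\calG)$, with initial value $1$. By Lemma~\ref{lem:weights}(i),
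\[
Z_t=\sum_{\nu\in\Pi}\omega_a(\nu)\,e^{-\sqrt L|\xi_a(\nu)-\theta(\lambda_a)|}\,\Lambda_{a,t\wedge\tau_0}(\nu,\lambda)
\]
is a nonnegative martingale with $Z_0\le1$.

Suppose that Stage 1 freezes this pair $(j,I)$ and that Stage 3 is completed. Then the frozen $\nu$ belongs to $\Pi$, and $W_a(t)\ge\beta_a$ for some $t\le\tau_0$. At that time,
\[
Z_t\ge\omega_a(\nu)e^{\beta_a}=6\cdot2^{|j|}\tbinom KM\big/\delta .
\]
By Ville's maximal inequality, this has probability at most $2^{-|j|}\delta/(6\binom KM)$. Summing over $I$ and $j\in\bbZ$ gives at most $\delta/2$. The backup procedure adds at most $\delta/2$.
\end{proof}

\section{Sample Complexity Analysis}

Fix $\mu\in\calS$. For notation, take its optimal set to be $[M]$. In this section $n_0,n_a,c_a,x_a$ and $\rho$ are evaluated at $\mu$ unless another argument is shown. We measure the fluctuations of the rewards by
\[
R=1+\frac1{\sqrt L}\max_{b\in[K]}\ \max_{m\le2T^*(\mu)L}\Big|\sum_{l=1}^m(X_{b,l}-\mu_b)\Big|,\qquad \calE=\{R\le L^{1/8}\}.
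\]
The rewards have moments of all orders. Doob's inequality and the Marcinkiewicz--Zygmund inequality give $\sup_{L\ge1}\bbE_\mu[R^{32}]<\infty$. Therefore
\begin{equation}\label{eq:R}
\bbE_\mu[R^2]\le C,\qquad\bbP_\mu(\calE^c)\le CL^{-4}.
\end{equation}
For $a>M$, we compare $W_a$ with the ordinary log-likelihood ratio
\[
\ell_a(t)=\sum_{b\in[M]\cup\{a\}}\ \sum_{l=1}^{N_b(t)}\log\frac{p_{\mu_b}(X_{b,l})}{p_{x_a}(X_{b,l})}.
\]

\subsection{Pathwise Bound}

\begin{lemma}\label{lem:path}
There are constants $L_0$ and $C_0$ such that the following holds on $\calE$ whenever $L\ge L_0$. Stage 1 selects $I=[M]$, the backup procedure is not used, and every $a>M$ is drawn at least once in Stage 3. If $t_a$ is the round of the last draw of $a$, then
\begin{equation}\label{eq:path}
\ell_a(t_a-1)\le\bL+C_0R^2,\qquad\ell_a(\tau_0)=\ell_a(t_a)\ge\bL-C_0R^2 .
\end{equation}
\end{lemma}

\begin{proof}
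We work on $\calE$ with $L$ large. All implied constants are deterministic. Note that $R/\sqrt L\le L^{-3/8}$. We follow the three stages without the time limit and show that they take $O(L)$ rounds, so that the limit is not reached.

\emph{Step 1: the plan.} Suppose that $L^{-1/4}\le2^j\le2\rho/3$. Every empirical mean at step $j$ is then within $R\sqrt L/s_j\le L^{-1/8}$ of its true value. Hence $I=[M]$, $\nu\in\calS_{[M]}$ and $4\rho/5\le\rho(\nu)\le4\rho/3$. So Stage 1 does not end while $2^j<\rho/5$, and it ends no later than the first $j$ with $2^j\ge\rho/3$. The frozen values therefore satisfy
\begin{equation}\label{eq:plan}
|j|=O(1),\qquad\rho L/5\le s_j\le3\rho L/4,\qquad\|\nu-\mu\|=O(R/\sqrt L).
\end{equation}
By \eqref{eq:beta} and the two bounds on $\omega_a$ in Lemma~\ref{lem:weights},
\begin{equation}\label{eq:betasize}
\beta_a=\bL+O(R).
\end{equation}
Since $s_j\le3Ln_0/(4M)$, the target in Stage 2 exceeds $s_j$. After that stage the optimal arms have equal counts, with total
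\begin{equation}\label{eq:n}
n=M\lceil Ln_0(\nu)/M\rceil=Ln_0+O(R\sqrt L).
\end{equation}

\emph{Step 2: the statistic.} Fix $a>M$. During Stage 3, $W_a$ and $\ell_a$ change only when $a$ is drawn. Write $W[m]$ and $\ell[m]$ for their values when computed from $m$ draws of $a$, where $s_j\le m\le2Ln_a$. Let $\hat u$ be the average of the $n$ rewards from $[M]$. Let $\hat v$ be the average of the $m$ rewards from $a$, and let $z=(n\hat u+m\hat v)/(n+m)$.

Each arm in $[M]\cup\{a\}$ has between $cL$ and $2T^*(\mu)L$ draws, so its empirical mean is within $O(R/\sqrt L)$ of the truth. Since $m/(n+m)\ge c$, we have $z\le\mu^\star-c$. Thus $z$ is below the empirical mean of every optimal arm.

Let $V$ be the value of $\log\Lambda_{a,t}(\nu,\lambda)$ at $\lambda=(z,\dots,z)$. By \eqref{eq:llr} and Lemma~\ref{lem:kl}(ii), every feasible $\lambda$ in \eqref{eq:W} satisfies
\[
\log\Lambda_{a,t}(\nu,\lambda)\ge V+m\,d(z,\lambda_a).
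\]
By Lemma~\ref{lem:kl}(iii) with $r=\pm\sqrt L$,
\[
m\,d(z,\lambda_a)-\sqrt L\,|\theta(\lambda_a)-\theta(z)|\ge-CL/m\ge-C .
\]
The triangle inequality now gives $W[m]\ge V-\sqrt L|\xi_a(\nu)-\theta(z)|-C$. The choice $\lambda=(z,\dots,z)$ gives $W[m]\le V-\sqrt L|\xi_a(\nu)-\theta(z)|$.

By \eqref{eq:llr}, $V=G(n,m;\hat u,\hat v)-n\,d(\hat u,\nu^\star)-m\,d(\hat v,\nu_a)$. The last two terms are $O(R^2)$ by \eqref{eq:plan}. Hence
\begin{equation}\label{eq:Wexp}
W[m]=G(n,m;\hat u,\hat v)-\sqrt L\,|\xi_a(\nu)-\theta(z)|+O(R^2).
\end{equation}
In the same way, \eqref{eq:llr} and Lemma~\ref{lem:kl}(i) give
\begin{equation}\label{eq:lexp}
\ell[m]=G(n,m;\hat u,\hat v)+(n+m)\,d(z,x_a)+O(R^2).
\end{equation}

\emph{Step 3: the crossing.} Put $\psi(y)=G(n_0,y;\mu^\star,\mu_a)$. Then $\psi(1\cdot n_a)=1$ by \eqref{eq:alloc}, and $\dot\psi\ge c$ on $[\rho/5,2n_a]$. Equations \eqref{eq:betasize}--\eqref{eq:Wexp}, with the homogeneity and smoothness of $G$, yield
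\[
W[m]-\beta_a=L\big(\psi(m/L)-1\big)+O(R\sqrt L).
\]
For a suitable $C$, this is negative when $s_j\le m\le Ln_a-CR\sqrt L$, and positive when $Ln_a+CR\sqrt L\le m\le2Ln_a$. Recall that $s_j\le3Ln_a/4$. The first count $m_a$ at which $W[m]\ge\beta_a$ therefore satisfies
\[
m_a>s_j,\qquad m_a=Ln_a+O(R\sqrt L).
\]
In particular, the three stages take $O(L)$ rounds.

Let $m\in\{m_a-1,m_a\}$. By \eqref{eq:alloc} and \eqref{eq:n}, $z=x_a+O(R/\sqrt L)$. By \eqref{eq:plan}, $\xi_a(\nu)=\theta(x_a)+O(R/\sqrt L)$. Comparing \eqref{eq:Wexp} with \eqref{eq:lexp} gives $W[m]=\ell[m]+O(R^2)$. Since $W[m_a-1]<\beta_a\le W[m_a]$, the bounds \eqref{eq:path} follow from \eqref{eq:betasize}.
\end{proof}

\subsection{Second-Order Optimality in Expectation}

\begin{theorem}\label{thm:upper}
For every $\mu\in\calS$ there is $C(\mu)<\infty$ such that, for all $0<\delta\le1/e$, Plan-and-Eliminate satisfies
\[
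\Big|\,\bbE_\mu[\tau]-T^*(\mu)\Big(\log\frac1\delta+\frac12\log\log\frac1\delta\Big)\Big|\le C(\mu).
\]
\end{theorem}

\begin{remark}
We add three comments on the scope of the theorem.
\begin{itemize}
\item By Corollary~\ref{cor:ae}, no family of $\delta$-PAC strategies saves a diverging number of samples over Plan-and-Eliminate on a set of positive measure.
\item The constant $C(\mu)$ is not explicit, and we do not claim that it is locally uniform in $\mu$. The theorem does not imply an advantage at moderate $\delta$.
\item The series \eqref{eq:omega} may be cut after $\lceil L\rceil$ terms, with $\beta_a=\infty$ when the sum vanishes. Lemma~\ref{lem:weights}(i) is preserved, and part (ii) is needed only for large $L$.
\end{itemize}
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We always have $\bbE_\mu[\tau]\le\lceil L^2\rceil+CL$, so we may assume $L\ge L_0$. The backup procedure is started with probability at most $\bbP_\mu(\calE^c)$, and its samples are independent of $\calF_{\tau_0}$. By Lemma~\ref{lem:backup} and \eqref{eq:R}, $\bbE_\mu[\tau-\tau_0]=O(L^{-3})$.

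The stopping time $\tau_0$ is bounded, so Wald's identity gives
\[
\bbE_\mu[\ell_a(\tau_0)]=d(\mu^\star,x_a)\sum_{i\le M}\bbE_\mu[N_i(\tau_0)]+d(\mu_a,x_a)\,\bbE_\mu[N_a(\tau_0)].
\]
By \eqref{eq:dual}, $\bbE_\mu[\tau_0]=\sum_{a>M}c_a\bbE_\mu[\ell_a(\tau_0)]$. Since $\sum_ac_a=T^*(\mu)$, it suffices to prove that
\begin{equation}\label{eq:goal}
\bbE_\mu\big|\ell_a(\tau_0)-\bL\big|\le C\qquad\text{for every }a>M .
\end{equation}

The variable $\ell_a(\tau_0)$ is a sum of $\lceil L^2\rceil$ increments with bounded second moments, some of which may be zero. Thus $\bbE_\mu[(\ell_a(\tau_0)-\bL)^2]\le CL^4$. By \eqref{eq:R} and the Cauchy--Schwarz inequality, $\calE^c$ contributes $O(1)$ to \eqref{eq:goal}.

On $\calE$, let $\Delta=\ell_a(t_a)-\ell_a(t_a-1)$ be the last increment. Lemma~\ref{lem:path} gives $|\ell_a(\tau_0)-\bL|\le C_0R^2+\Delta^+$. In view of \eqref{eq:R}, it remains to bound $\bbE_\mu[\Delta^+\bone_\calE]$.

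Let $t_0$ be the round at which Stage 2 ends, or $\tau_0$ if that comes first. Put
\[
\zeta_l=\log\frac{p_{\mu_a}}{p_{x_a}}\big(X_{a,N_a(t_0)+l}\big),\qquad S_l=\ell_a(t_0)+\zeta_1+\dots+\zeta_l .
\]
The $\zeta_l$ are i.i.d.\ and independent of $\calF_{t_0}$. They have mean $d(\mu_a,x_a)>0$ and finite exponential moments near zero. Chernoff's bound gives $\sum_{l\ge0}\bbP_\mu(\zeta_1+\dots+\zeta_l\le1)<\infty$. By the strong Markov property at the first visit, this sum bounds the expected number of visits of $(S_l)$ to any interval of length $1$. Hence
\begin{equation}\label{eq:visits}
\sum_{l\ge0}\bbP_\mu\big(|S_l-\bL|\le y\big)\le Cy\qquad\text{for all }y\ge1 .
\end{equation}

On $\calE$ there is an $l\ge1$ with $\ell_a(t_a-1)=S_{l-1}$ and $\Delta=\zeta_l$. If $\Delta>R^2$, then $\zeta_l\ge1$, and \eqref{eq:path} implies $|S_{l-1}-\bL|\le(C_0+1)\zeta_l$. For each fixed $l$, the variable $\zeta_l$ is independent of $S_{l-1}$. Conditioning on its value and using \eqref{eq:visits}, we obtain
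\begin{align*}
\bbE_\mu[\Delta^+\bone_\calE]&\le\bbE_\mu[R^2]+\int_{[1,\infty)}y\sum_{l\ge1}\bbP_\mu\big(|S_{l-1}-\bL|\le(C_0+1)y\big)\,\bbP_\mu(\zeta_1\in dy)\\
&\le\bbE_\mu[R^2]+C\,\bbE_\mu[\zeta_1^2]\le C .
\end{align*}
This proves \eqref{eq:goal} and the theorem.
\end{proof}

The same analysis shows that the exceptional set in Corollary~\ref{cor:ae} cannot be dropped.

\begin{corollary}\label{cor:tuned}
For every $\mu\in\calS$, the infimum of $\bbE_\mu[\tau]$ over all $\delta$-PAC strategies is $T^*(\mu)L+O(1)$.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}(i). For the upper bound, let $I$ be the optimal set of $\mu$, and replace each $\omega_a$ on $\calS_I$ by
\[
\omega_a'(\nu)=\tfrac12\,\omega_a(\nu)+\tfrac1{32}\exp\big(-\sqrt L|\nu^\star-\mu^\star|-\sqrt L|\nu_a-\mu_a|\big).
\]
For every real $y$, $\sum_{k\in\bbZ}e^{-|k-y|}\le4$. Hence Lemma~\ref{lem:weights}(i) still holds, and so does Theorem~\ref{thm:pac}.

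Under $\bbP_\mu$, on $\calE$ and for large $L$, \eqref{eq:plan} gives $e^{-CR}/32\le\omega_a'(\nu)\le1$. Thus $\beta_a=L+O(R)$. The proofs of Lemma~\ref{lem:path} and Theorem~\ref{thm:upper} use the weights only through \eqref{eq:betasize}. They therefore apply with $L$ in place of $\bL$.
\end{proof}

\section{Conclusion}

With a known number of optimal arms, the cost $T^*(\mu)(L+\frac12\log L)+O(1)$ is attainable on every instance, and it can be lowered by a diverging amount only on a null set. The coefficient $1/2$ reflects a count of dimensions. Eliminating an arm involves two unknown means, and the hardest alternative moves both to one common value. One dimension is left to be learned, whatever $K$ and $M$ are.

Two questions remain open. One is to obtain an explicit remainder that is also sharp as the gaps shrink or $K$ grows. The other is whether a sampling rule that does not depend on $\delta$ can achieve the same expansion.

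\appendices

\section{Proof of Lemma~\ref{lem:alloc}}\label{app:alloc}

For $a\notin I$ and $x\in(\mu_a,\mu^\star)$, put
\[
g_a(x)=d(\mu^\star,x)+\frac{\mu^\star-x}{x-\mu_a}\,d(\mu_a,x),\qquad r_a(x)=\frac{d(\mu^\star,x)}{d(\mu_a,x)} .
\]
From $\partial_xd(y,x)=(x-y)\dot\theta(x)$ we get $\dot r_a<0$ and
\[
\dot g_a(x)=-\frac{\mu^\star-\mu_a}{(x-\mu_a)^2}\,d(\mu_a,x)<0 .
\]
As $x$ goes from $\mu_a$ to $\mu^\star$, $g_a$ decreases from $d(\mu^\star,\mu_a)$ to $0$, and $r_a$ decreases from $\infty$ to $0$. Consequently,
\[
F(y)=\sum_{a\notin I}r_a\big(g_a^{-1}(y)\big),\qquad0<y<\min_{a\notin I}d(\mu^\star,\mu_a),
\]
has positive derivative and increases from $0$ to $\infty$. Let $y$ be the unique solution of $F(y)=1$, and set
\[
x_a=g_a^{-1}(y),\qquad n_0=\frac1y,\qquad n_a=n_0\,\frac{\mu^\star-x_a}{x_a-\mu_a},\qquad c_a=\frac1{d(\mu_a,x_a)} .
\]
These are analytic in $\mu$, by the analytic implicit function theorem applied first to $g_a$ and then to $F$.

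By construction, $x_a$ is the pooled mean in \eqref{eq:alloc}, and $G(n_0,n_a;\mu^\star,\mu_a)=n_0g_a(x_a)=1$. Identity \eqref{eq:dual} follows from $c_ad(\mu_a,x_a)=1$ and $\sum_ac_ad(\mu^\star,x_a)=F(y)=1$. Evaluating it at $(n_0,(n_a))$ gives $n_0+\sum_an_a=\sum_ac_a$.

Finally, for $w\in\Sigma_K$, \eqref{eq:dual} gives
\[
1\ge\Big(\sum_ac_a\Big)\min_aG\Big(\sum_{i\in I}w_i,\,w_a;\,\mu^\star,\mu_a\Big).
\]
Equality holds when $(\sum_{i\in I}w_i,(w_a))$ is proportional to $(n_0,(n_a))$. Hence $T^*(\mu)=\sum_ac_a$. \qed

\section{Proof of Lemma~\ref{lem:backup}}\label{app:backup}

Let $F_n^-(y,z)$ and $F_n^+(y,z)$ be the probabilities that the average of $n$ independent draws from $p_y$ is at most $z$ and at least $z$, respectively. At step $n$, draw each arm once, and let $\hat\mu_{b,n}$ be the average of the $n$ rewards of arm $b$. Put $\varepsilon_n=\delta/(8Kn^2)$. Call $a$ \emph{beaten} at step $n$ if there are an arm $i$ and a rational $y\in\calY$ such that
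\[
F_n^-(y,\hat\mu_{a,n})\le\varepsilon_n\qquad\text{and}\qquad F_n^+(y,\hat\mu_{i,n})\le\varepsilon_n .
\]
Stop when at least $K-M$ arms are beaten, and return the complement of $K-M$ of them.

Each variable $F_n^\pm(\mu_b,\hat\mu_{b,n})$ is at most $\varepsilon_n$ with probability at most $\varepsilon_n$. Since $2K\sum_n\varepsilon_n<\delta/2$, none of these events occurs with probability at least $1-\delta/2$. In that case, stochastic monotonicity shows that the displayed inequalities imply $\mu_a<y<\mu_i$. Only suboptimal arms are then beaten, and the returned set is correct.

For the running time, fix a rational $y$ strictly between $\mu^\star$ and the largest suboptimal mean. Let $r=\frac12\min_b|\mu_b-y|$. By Chernoff's bound, under $p_y$ and under each $p_{\mu_b}$, an average of $n$ draws deviates from its mean by at least $r$ with probability at most $2e^{-cn}$.

For $n\ge CL$ we have $2e^{-cn}\le\varepsilon_n$. At such a step, every suboptimal arm is beaten provided that all empirical means are within $r$ of the truth. The procedure therefore continues beyond step $n\ge CL$ with probability at most $2Ke^{-cn}$. Summing over $n$ completes the proof. \qed

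\end{document}
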